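# The factor width of CNF formulas of bounded MIM-width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capelli, Choi, Mengel, Muñoz and Van den Broeck introduced Tree Decision Diagrams (TDD) and asked whether their bottom-up compiler is efficient on CNF formulas of bounded MIM-width. We show that it is not, and determine the worst case. For formulas with $L$ literal occurrences and MIM-width at most $k$, where $2\le k\le L$, the worst-case size of the smallest TDD over all vtrees is $2^{\Theta(\sqrt{kL})}$. It is $L^{\Theta(\log L)}$ for MIM-width 1, and polynomial for linear MIM-width 1. The compiler attains all three upper bounds when given a suitable vtree. We also construct unsatisfiable formulas of MIM-width 2 with $n$ variables on which every bottom-up compilation by conjunctions builds a TDD of size $2^{\Omega(n)}$, even if vtrees may change between conjunctions.

## 1 Introduction

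*Knowledge compilation* translates a Boolean function, usually given as a CNF formula, into a data structure on which queries such as model counting are easy. The size of the result can often be bounded in terms of the incidence graph of the formula. One of the most general parameters used for this purpose is *MIM-width* [16], which is bounded on graphs of bounded treewidth or clique-width and on convex graphs [1]. Given a decomposition of bounded MIM-width, one can count models [15] and build a structured d-DNNF [3] in polynomial time, using specialized dynamic programming.

Capelli, Choi, Mengel, Muñoz and Van den Broeck [9] proposed a simpler route to such results. Their Tree Decision Diagrams (TDD) generalize OBDD from variable orders to vtrees. A TDD can be minimized efficiently, and its minimal width is the *factor width* of Bova and Szeider [5]. A compiler can therefore conjoin the clauses one at a time and minimize after each step, and its analysis reduces to counting subfunctions. After treating treewidth, they ask whether bounded MIM-width also keeps the factor width small enough for this compiler to run in polynomial time [9, Section 6].

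Earlier lower bounds do not decide this. Those that hold for structured DNNF, such as the one for $\beta$-acyclic formulas [8], cannot apply to bounded MIM-width, by [3]. The exponential OBDD lower bound of Bova and Slivovsky [4] uses sparse expanding incidence graphs, whose MIM-width is unbounded. Berkholz, Micun and Razgon [2] simulate TDD by OBDD of quasi-polynomial size. This transfers lower bounds from OBDD to TDD, but loses a logarithmic factor in the exponent. De Colnet and Szeider [11] report an upper bound in terms of induced matchings, but it concerns the rank of a cut, which can be exponentially smaller than its number of subfunctions.

In this paper, we answer the question negatively and give matching bounds for every value of the MIM-width. The table shows the worst-case size of the smallest TDD for formulas of size at most $L$.

| Incidence graph | TDD size, best vtree | Theorems |
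|---|---|---|
| linear MIM-width 1 | $L^{O(1)}$ | 3 |
| MIM-width 1 | $L^{\Theta(\log L)}$ | 3 and 8 |
| MIM-width, or linear MIM-width, at most $k$, for $2\le k\le L$ | $2^{\Theta(\sqrt{kL})}$ | 4 and 6 |

All hidden constants are absolute. The upper bounds use linear vtrees, so they hold for OBDD as well. In the worst case over these classes, general vtrees thus save at most a constant factor in the exponent.

One might still hope that bottom-up compilation is efficient on bounded MIM-width whenever its *output* is small. We rule this out with unsatisfiable formulas of MIM-width 2. They force intermediate TDDs of size exponential in the number of variables, however the conjunctions are scheduled and the vtrees are changed between them.

Section 2 fixes notation and Section 3 gives the upper bounds. Sections 4 and 5 give the lower bounds for $k\ge2$ and $k=1$. Section 6 treats unsatisfiable formulas. Statements marked $(\star)$ are proved in full in the appendix.

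## 2 Preliminaries

**CNF formulas.** A formula $F$ is a set of non-empty, non-tautological clauses. Its *size* $\|F\|$ is its number of literal occurrences. A *subformula* is a subset of $F$, viewed as a function of all of $\mathsf{var}(F)$. We write $2^S$ for the set of assignments of $S$, and $[N]=\{1,\dots,N\}$.

**Factor width.** A *vtree* over $X$ is a rooted full binary tree whose leaves are the elements of $X$. We write $X_t$ for the set of leaves below a node $t$. A vtree is *linear* if every internal node has a leaf child. Its sets $X_t$ are then the singletons and the prefixes of an order on $X$.

If $Z\subseteq X$ and $|Z|\ge2$, some node $t$ is *balanced for $Z$*, meaning that $|Z|/3\le|Z\cap X_t|\le2|Z|/3$. To find it, descend from the root to the child containing more of $Z$ until the upper bound holds.

The *$S$-subfunctions* of $f$ are the restrictions $f[\tau]$ with $\tau\in2^S$. A subfunction is *non-trivial* if it is satisfiable. Let $\mathsf{fw}(f,T)$ be the maximum over $t$ of the number of non-trivial $X_t$-subfunctions, and let $\mathsf{fw}(f)=\min_T\mathsf{fw}(f,T)$. If $\rho$ is a partial assignment and $T'$ is the vtree induced by $T$ on the unassigned variables, then

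$$\mathsf{fw}(f[\rho],T')\le\mathsf{fw}(f,T),\qquad \mathsf{fw}(f\wedge g,T)\le\mathsf{fw}(f,T)\,\mathsf{fw}(g,T).\tag{1}$$

Indeed, each non-trivial subfunction counted on the left is determined by one, respectively two, counted on the right.

**TDD.** We need only the following facts from [9, Sections 3, 5 and 6].

- The least width of a TDD for a satisfiable $f$ respecting $T$ is $w=\mathsf{fw}(f,T)$. The least size is at most $2|X|w^2$, and at least $w$ when $w>2$.
- The *bottom-up compiler* takes $T$ and clauses $c_1,\dots,c_m$, conjoins the clauses in this order and minimizes after each step. It runs in time $m|X|\cdot\mathrm{poly}(\max_i\mathsf{fw}(c_1\wedge\dots\wedge c_i,T))$.

We therefore state our bounds in terms of factor width.

**MIM-width.** For a vertex set $A$ of a graph $G$, let $\mathsf{mim}(A)$ be the largest size of an induced matching in the bipartite graph formed by the edges between $A$ and its complement. A *decomposition* of $G$ is a rooted full binary tree with leaf set $V(G)$. Its width is the maximum of $\mathsf{mim}(A)$ over the leaf sets $A$ of its subtrees.

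The *MIM-width* of $G$ is the least width of a decomposition. The *linear MIM-width* is the least width of a linear one. For a formula, these terms refer to its incidence graph, in which each clause is adjacent to its variables.

We often use the following observation. Let $P$ and $Q$ lie on opposite sides of a cut. If the neighborhoods in $Q$ of the vertices of $P$ are *nested*, that is, totally ordered by inclusion, then an induced matching has at most one edge between $P$ and $Q$.

**Mixing permutations.** As in [4], we use expansion to handle all arrangements of the variables at once. The following standard form suffices. Throughout, $\Delta=72$.

**Lemma 1** $(\star)$**.** *For every $N\ge1$ there are permutations $\pi_1,\dots,\pi_\Delta$ of $[N]$ such that, whenever $A,B\subseteq[N]$ have size at least $N/6$, we have $\pi_j(A)\cap B\ne\emptyset$ for some $j$.*

## 3 Upper bounds

Fix a formula $F$ with $m$ clauses and a set $S\subseteq\mathsf{var}(F)$. Call a clause *open* if it has a variable outside $S$. For $\tau\in2^S$, let $U(\tau)$ be the set of open clauses not satisfied by $\tau$.

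If $F'\subseteq F$ and $F'[\tau]$ is non-trivial, then $F'[\tau]$ consists of the clauses of $U(\tau)\cap F'$ with their literals over $S$ removed. Counting the sets $U(\tau)$ therefore bounds the number of non-trivial $S$-subfunctions of every subformula. The next lemma is the counting argument of Sæther, Telle and Vatshelle [15].

**Lemma 2** $(\star)$**.** *If every induced matching between $S$ and the open clauses has at most $w$ edges, there are at most $(m+1)^w$ sets $U(\tau)$.*

A decomposition of small MIM-width does not directly give this hypothesis, because open clauses can lie on the same side of a cut as $S$. For width 1, we can get around this. All edges crossing a given cut then have their variable on the same side, which orients the decomposition tree. We read the variables in a topological order of this tree in which few arcs leave each prefix.

**Theorem 3** $(\star)$**.** *Let $F$ have $m$ clauses, size $L$ and MIM-width 1. There is a linear vtree $T$ such that $\mathsf{fw}(F',T)\le(m+1)^{4\log_2(4L)}$ for every $F'\subseteq F$. If $F$ has linear MIM-width 1, the bound improves to $(m+1)^4$.*

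For larger width, we use the fact that a large matching with no large induced submatching forces many edges. A similar argument relates MIM-width to treewidth and degeneracy in [6].

**Theorem 4** $(\star)$**.** *Let $F$ have size $L\ge1$ and MIM-width at most $k$. There is a linear vtree $T$ such that $\mathsf{fw}(F',T)\le2^{16\sqrt{kL}}$ for every $F'\subseteq F$.*

Given these vtrees, the bottom-up compiler runs within the bounds of the table in Section 1, for every clause order.

## 4 MIM-width at least two

A multiplexer has exponentially many subfunctions at a vtree node that contains its data variables but not its address variables (see [9, Section 7]). We let two tuples $x=(x_1,\dots,x_N)$ and $y=(y_1,\dots,y_N)$ address each other, so that no vtree avoids this situation.

Let $e_i$ be the $i$-th unit vector, and take the permutations of Lemma 1. A function $f$ of $x$, $y$ and further variables is a *mutual pointer function of order $N$* if, for every $j\in[\Delta]$, there are assignments $\rho_j,\rho'_j$ of the further variables such that

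$$f[\rho_j](x,e_i)=x_{\pi_j(i)}\quad\text{and}\quad f[\rho'_j](e_i,y)=y_{\pi_j(i)}\qquad\text{for all }x,y,i.$$

**Lemma 5** $(\star)$**.** *Every mutual pointer function of order $N\ge2$ has factor width at least $2^{N/(6\Delta)}-1$.*

**The formulas.** Let $N=sb$. Split each of $x$ and $y$ into $s$ groups of $b$ variables. Give each group $\Delta$ fresh *selector* variables, and call a group together with its selectors a *block*. For $i\in[N]$ and $j\in[\Delta]$, the formula $P_{s,b}$ contains the clause

> if the true variables in the block of $y_i$ are exactly $y_i$ and the $j$-th selector, then $x_{\pi_j(i)}$ is true.

It also contains the same clause with $x$ and $y$ exchanged. The variables of a clause thus consist of one whole block, its *address block*, and one *data variable*.

Let $\rho_j$ set the $j$-th selector of each $y$-block to 1 and all other selectors to 0. With $y=e_i$, the only clause left is the unit clause $x_{\pi_j(i)}$. By symmetry, $P_{s,b}$ is a mutual pointer function.

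The permutations do not increase the width of the incidence graph, since each clause has only one data variable. The graph consists of disjoint stars together with $2s$ complete bipartite graphs, and we show that its linear MIM-width is at most $2s$. Since $\|P_{s,b}\|=O(sb^2)$, Lemma 5 gives a bound matching Theorem 4.

**Theorem 6** $(\star)$**.** *There is $c>0$ such that, for all sufficiently large $L$ and all $2\le k\le L$, some formula of size at most $L$ and linear MIM-width at most $k$ has factor width at least $2^{c\sqrt{kL}}$.*

For fixed $k$, these formulas have structured d-DNNF of polynomial size [3]. Thus CNF formulas of linear MIM-width 2 already separate structured d-DNNF from TDD exponentially in the number of variables.

**Monotone formulas.** An exponential lower bound for bounded MIM-width does not need negative literals. The lower bound for width 1 in the next section does.

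**Proposition 7** $(\star)$**.** *There are monotone formulas of arbitrarily large size $L$, linear MIM-width at most 7 and factor width $2^{\Omega(\sqrt L)}$. Every monotone formula with $m$ clauses and MIM-width 1 has factor width at most $m+1$.*

## 5 MIM-width one

We now show that the logarithm in Theorem 3 is necessary, even for non-linear vtrees. As in Razgon's lower bound for OBDD [14], we arrange blocks of variables along a tree of large pathwidth. A vtree could simply follow this tree, so we add a *hub* block that occurs in every clause. Calì, Capelli and Razgon [7] use long clauses for a related purpose against restricted decision-DNNF.

Fix $w\ge2$ and let $H$ be the complete ternary tree of height $3w$. Put

$$V=V(H)\cup\{*\},\qquad \nu=|V|,\qquad b=12\Delta\nu^2w.$$

Each $v\in V$ receives a block $B_v$ of $b$ variables, indexed by $[b]$. Define a graph $R$ on the variables using Lemma 1 with $N=b$. For each pair of distinct blocks, join variable $i$ of the first to variables $\pi_1(i),\dots,\pi_\Delta(i)$ of the second.

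A *triple* is a set $\{*,p,v\}$ where $p$ is the parent of $v$ in $H$. For each triple and each edge $xy$ of $R$ inside $B_*\cup B_p\cup B_v$, the formula $Q_w$ contains the clause

> the set of true variables in $B_*\cup B_p\cup B_v$ is not $\{x,y\}$.

Informally, a vtree node containing many blocks but not the hub must remember a value for each of them. A good vtree must therefore add the blocks to the hub a few at a time. It then behaves like an order on $H$, and at some point must remember $w$ values.

**Theorem 8** $(\star)$**.** *The formula $Q_w$ has MIM-width 1, size $2^{O(w)}$ and factor width at least $3^{3w^2}$. Hence, for all sufficiently large $L$, some formula of size at most $L$ and MIM-width 1 has factor width $L^{\Omega(\log L)}$.*

## 6 Bottom-up compilation of unsatisfiable formulas

A *bottom-up refutation* of $F$ is a sequence of TDDs over $\mathsf{var}(F)$ that ends with the constant 0. Each member is of one of the following kinds:

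- it computes the constant 1 or a clause of $F$;
- it is equivalent to an earlier member, possibly on a different vtree;
- it computes the conjunction of two earlier members that respect a common vtree.

This covers the compiler of [9] with any vtree and clause order. It also covers arbitrary bracketing, reuse of intermediate results and dynamic vtree changes. It does not cover existential quantification of variables.

Lower bounds in such models are known for OBDD [12] and structured DNNF [10], and Micun and Berkholz [13] lift lower bounds on representations to lower bounds on refutations. From this line of work we take the idea of examining the first conjunction that yields 0. The new difficulty is to keep the MIM-width at 2.

**The gadget.** Take a variable $z$ and two lists of variables

$$\mathcal X=(p_1,\dots,p_\Delta,x_1,u_1,\dots,x_N,u_N),\qquad \mathcal Y=(q_1,\dots,q_\Delta,y_1,v_1,\dots,y_N,v_N).$$

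For $i\in[N]$ and $j\in[\Delta]$, define the term

$$\alpha_{i,j}=q_j\wedge\bigwedge_{h\ne j}\neg q_h\wedge\bigwedge_{h<i}(\neg y_h\wedge v_h)\wedge y_i .$$

These terms are pairwise contradictory. Call the terms $\alpha_{i,j}\wedge\neg v_i$ *bad*.

Consider the decision tree that reads $\mathcal Y$ in order and stops as soon as the values read satisfy a bad term or contradict all bad terms. It has at most $\Delta(\Delta+3N)$ internal nodes. Call the terms at its leaves of the second kind *good*. Every assignment of $\mathcal Y$ satisfies exactly one good or bad term, and the variables of each such term form a prefix of $\mathcal Y$. Define the corresponding terms over $\mathcal X$ in the same way.

The gadget $G$ has the following clauses:

1. $\alpha_{i,j}\to x_{\pi_j(i)}$ for all $i,j$, and their images under exchanging $\mathcal X$ and $\mathcal Y$;
2. $\alpha_{i,j}\wedge x_{\pi_j(i)}\to v_i$ for all $i,j$, and their images under the same exchange;
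3. $\beta\wedge\gamma\to z$ for all good terms $\beta$ over $\mathcal X$ and $\gamma$ over $\mathcal Y$.

The gadget forces $z$, but any set of its clauses that does so is hard to represent.

**Lemma 9** $(\star)$**.** *The gadget $G$ is satisfiable and entails $z$. Every subformula of $G$ that entails $z$ is a mutual pointer function of order $N$.*

Let $\Phi_N$ consist of three variable-disjoint copies $G^1,G^2,G^3$ of $G$ and the clause $\neg z^1\vee\neg z^2\vee\neg z^3$. Each operand of the first conjunction yielding 0 needs at most one copy to satisfy this last clause. A remaining copy can then be isolated in both operands.

**Theorem 10** $(\star)$**.** *The formula $\Phi_N$ is unsatisfiable and has $n=\Theta(N)$ variables, $O(n^2)$ clauses and MIM-width at most 2. Every bottom-up refutation of $\Phi_N$ contains a TDD of width and size $2^{\Omega(n)}$.*

The dependence on $n$ is optimal up to the constant in the exponent. By Theorem 3, the width 2 cannot be lowered to 1 for formulas of polynomial size.

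## 7 Conclusion

Among the classes defined by a bound on MIM-width or linear MIM-width, only linear MIM-width 1 guarantees TDDs of polynomial size. From width 2 on, bottom-up compilation by conjunctions can need exponential space even when its output is a constant. It therefore cannot replace the dynamic programming of [3, 15].

Three questions remain. For monotone formulas, we do not know the least MIM-width at which exponential lower bounds begin. In terms of formula size, Theorem 10 gives $2^{\Omega(L^{1/3})}$, while the upper bound is $2^{O(\sqrt L)}$. Finally, it would be interesting to know whether existential quantification allows polynomial-size TDD refutations of all unsatisfiable formulas of bounded MIM-width.

## References

1. R. Belmonte, M. Vatshelle. Graph classes with structured neighborhoods and algorithmic applications. *Theoretical Computer Science* 511, 2013.
2. C. Berkholz, M. Micun, I. Razgon. Restructuring tree decision diagrams. arXiv:2609.21842, 2026.
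3. S. Bova, F. Capelli, S. Mengel, F. Slivovsky. On compiling CNFs into structured deterministic DNNFs. SAT 2015.
4. S. Bova, F. Slivovsky. On compiling structured CNFs to OBDDs. *Theory of Computing Systems* 61, 2017.
5. S. Bova, S. Szeider. Circuit treewidth, sentential decision, and query compilation. PODS 2017.
6. J. Brault-Baron, F. Capelli, S. Mengel. Understanding model counting for β-acyclic CNF-formulas. STACS 2015.
7. A. Calì, F. Capelli, I. Razgon. Non-FPT lower bounds for structural restrictions of decision DNNF. arXiv:1708.07767, 2017.
8. F. Capelli. Understanding the complexity of #SAT using knowledge compilation. LICS 2017.
9. F. Capelli, Y. Choi, S. Mengel, M. Muñoz, G. Van den Broeck. A canonical generalization of OBDD. arXiv:2604.05537, 2026.
10. A. de Colnet, S. Mengel. Lower bounds on intermediate results in bottom-up knowledge compilation. AAAI 2022.
11. A. de Colnet, S. Szeider. Factor rank: a canonical algebraic generalization of tree decision diagrams. arXiv:2611.10842, 2026.
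12. D. Itsykson, A. Knop, A. Romashchenko, D. Sokolov. On OBDD-based algorithms and proof systems that dynamically change order of variables. STACS 2017.
13. M. Micun, C. Berkholz. Proof systems based on structured circuits. arXiv:2605.12378, 2026.
14. I. Razgon. On OBDDs for CNFs of bounded treewidth. KR 2014.
15. S. H. Sæther, J. A. Telle, M. Vatshelle. Solving #SAT and MaxSAT by dynamic programming. *Journal of Artificial Intelligence Research* 54, 2015.
16. M. Vatshelle. *New width parameters of graphs.* PhD thesis, University of Bergen, 2012.

## A Proofs for Sections 2 and 3

**Proof of Lemma 1.** Fix $A$ and $B$. A uniformly random permutation maps $A$ outside $B$ with probability at most $(1-|B|/N)^{|A|}\le e^{-N/36}$. For 72 independent permutations, all do so with probability at most $e^{-2N}$. There are at most $4^N<e^{2N}$ pairs $(A,B)$, so some choice works for all of them. ∎

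**Proof of Lemma 2.** Let $W$ be the set of variables of $S$ that occur in $U(\tau)$. Choose an inclusion-minimal $U_0\subseteq U(\tau)$ in which all of $W$ occurs. Each clause of $U_0$ has a variable of $W$ that occurs in no other clause of $U_0$. These pairs form an induced matching, so $|U_0|\le w$.

The set $U_0$ determines $W$. It also determines $\tau|_W$, because $\tau$ falsifies every literal over $S$ in $U_0$. Finally, $U(\tau)$ consists exactly of the open clauses whose literals over $S$ are all over $W$ and falsified by $\tau|_W$. Hence $U_0$ determines $U(\tau)$, and there are at most $(m+1)^w$ choices for $U_0$. ∎

**Lemma 11.** *Every orientation of a tree with $r$ nodes and maximum degree at most 3 has a topological order in which at most $4\log_2r$ arcs leave any prefix. If some path contains all non-leaf nodes, the bound 4 can be achieved.*

*Proof.* First consider a path, drawn from left to right. Deleting the arcs that point right leaves runs directed to the left. List the runs from left to right, each in the direction of its arcs. This order is topological. A prefix consists of complete runs and the beginning of one further run. At most three arcs leave it: the arc entering that run, one arc within it, and the arc leaving it.

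For a tree, use induction on $r$, the case $r=1$ being trivial. Take a maximal path through a centroid and order it as above. Each path node $p$ has at most one neighbor off the path, and the component attached there has at most $r/2$ nodes. Order this component recursively. Insert it immediately before $p$ if the attaching arc enters $p$, and immediately after $p$ otherwise.

The result is topological. A prefix separates at most one of the groups formed by a path node and its component. So at most $3+1+4\log_2(r/2)=4\log_2r$ arcs leave it.

For the second claim, use a maximal path containing all non-leaf nodes. The components are then single nodes. ∎

**Proof of Theorem 3.** Let $D$ be a decomposition of width 1. It has at most $4L$ nodes. Each edge of $D$ defines a cut of the incidence graph.

Two crossing edges with their variables on opposite sides would form an induced matching across the cut, since no two variables and no two clauses are adjacent. So all crossing edges have their variable on the same side. Orient the edge of $D$ away from that side, or arbitrarily if nothing crosses. Whenever $x$ occurs in $c$, the path from $x$ to $c$ in $D$ is now directed.

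Take the order of Lemma 11, with at most $w$ arcs leaving each prefix, and restrict it to the variables. Let $S$ be a prefix of the variable order, and let $P$ be a prefix of the order on $D$ whose variables are exactly $S$. An open clause comes after a variable outside $P$, so it is outside $P$.

Consider an induced matching between $S$ and the open clauses. The directed path of each matching edge uses an arc leaving $P$. No two of these paths use the same arc, because the cut of that arc has no induced matching of size 2. The matching therefore has at most $w$ edges, and Lemma 2 applies. Singletons have at most two subfunctions, so both claims follow. ∎

**Proof of Theorem 4.** We first show that a graph with $e$ edges and MIM-width at most $k$ has a path decomposition with bags of size at most $1+15\sqrt{ke}$. We use induction on $e$, the case $e=0$ being clear.

Take a decomposition of width at most $k$ and a matching of size $\mu$ across one of its cuts. Say that two matching edges *conflict* if a crossing edge joins them. There are at most $e-\mu$ conflicts. By Turán's theorem, there is a conflict-free set of at least $\mu^2/(2e)$ matching edges. This set is an induced matching, so $\mu\le\sqrt{2ke}$. By König's theorem, the crossing edges have a vertex cover of size at most $\sqrt{2ke}$.

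Weight each leaf of the decomposition by the degree of its vertex, and take a weighted centroid. Let $Z$ be the union of the vertex covers for the at most three cuts at this node. After deleting $Z$, every component of the graph has degree sum at most $e$, hence at most $e/2$ edges. MIM-width does not increase in induced subgraphs. We may therefore concatenate the path decompositions of the components given by induction, and add $Z$ to each bag. The bags have size at most

$$3\sqrt{2ke}+1+15\sqrt{ke/2}\le1+15\sqrt{ke}.$$

Apply this to the incidence graph, which has $L$ edges. The rest is the usual argument for pathwidth (see [4]). Order the variables by their first bag. Let $S$ be a non-empty prefix, and let $B$ be the first bag of its last variable.

Every open clause occurs in $B$ or in a later bag. If it is not in $B$, it occurs only in later bags, so all its variables from $S$ lie in $B$. Thus $U(\tau)$ is determined by $U(\tau)\cap B$ and $\tau|_{S\cap B}$. This leaves at most $2^{|B|}\le2^{16\sqrt{kL}}$ possibilities. ∎

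## B Proofs for Section 4

**Proof of Lemma 5.** Given a vtree, take a node $t$ balanced for $\{x_1,\dots,x_N\}$. Both $X_t$ and its complement contain at least $N/3$ of the $x_i$, and one of them contains at least $N/2$ of the $y_i$. After exchanging $x$ and $y$ if necessary, both

$$A=\{i:y_i\notin X_t\}\quad\text{and}\quad B=\{i:x_i\in X_t\}$$

have size at least $N/3$.

By Lemma 1, fewer than $N/6$ elements of $A$ are mapped outside $B$ by every permutation. So for some $j$, the set $I=\{i\in A:\pi_j(i)\in B\}$ has size at least $N/(6\Delta)$.

Consider the $2^{|I|}$ assignments $\tau$ of $X_t$ that agree with $\rho_j$, are arbitrary on $\{x_{\pi_j(i)}:i\in I\}$, and are 0 elsewhere. For $i\in I$, let $\sigma_i$ be the assignment of the variables outside $X_t$ that agrees with $\rho_j$, sets $y_i=1$, and is 0 elsewhere. Then $f[\tau](\sigma_i)=\tau(x_{\pi_j(i)})$. The subfunctions $f[\tau]$ are therefore pairwise distinct, and at most one is trivial. ∎

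**Proof of Theorem 6.** We first bound the linear MIM-width of $P_{s,b}$. List the variables of the $x$-blocks and then those of the $y$-blocks. After each variable, insert the clauses that have it as data variable. For a block $B$, let $K_B$ be the set of clauses with address block $B$. Each $x$-block $B$ precedes all of $K_B$, and each $y$-block $B$ follows all of $K_B$.

Fix a prefix and an induced matching across it. For each block $B$, the crossing edges between $B$ and $K_B$ form one complete bipartite graph, so they contribute at most one matching edge. All other crossing edges join the last variable $v$ of the prefix to clauses with data variable $v$. Suppose the matching contains such an edge $vc$.

- If $v$ lies in an $x$-block $B$, then all of $K_B$ is outside the prefix and adjacent to $v$. So $B$ contributes no edge.
- If $v$ lies in a $y$-block, then the address block $B$ of $c$ is inside the prefix and entirely adjacent to $c$. So $B$ contributes no edge.

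In every case the matching has at most $2s$ edges.

Next, $\|P_{s,b}\|=2\Delta sb(b+\Delta+1)\le\kappa sb^2$, where $\kappa=2\Delta(\Delta+2)$. For $L\ge\kappa$, put

$$s=\min(\lfloor k/2\rfloor,\lfloor L/\kappa\rfloor),\qquad b=\big\lfloor\sqrt{L/(\kappa s)}\big\rfloor\ge1.$$

The size is at most $L$ and the linear MIM-width is at most $k$. Since $2\le k\le L$, we have $s\ge k/(2\kappa)$. Hence $N=sb\ge\frac12\sqrt{sL/\kappa}=\Omega(\sqrt{kL})$, and Lemma 5 concludes. ∎

**Proof of Proposition 7.** Delete all negative literals from $P_{1,N}$. The size is $\Theta(N^2)$, and each clause now misses exactly two variables of its address block. In the order above, each of the two blocks contributes at most three edges to an induced matching, and the data edges contribute at most one. The linear MIM-width is thus at most 7.

Let $\rho_j$ make all selectors of the $x$-block true, and only the $j$-th selector of the $y$-block. With $y=e_i$, the only clause left is again $x_{\pi_j(i)}$. By symmetry, Lemma 5 applies.

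For the second claim, take the vtree induced on the variables by a decomposition of width 1. Let $A$ be the leaf set of a subtree of the decomposition, and let $S$ be its set of variables. As in Theorem 3, there are two cases.

If all crossing edges have their variable in $A$, then all open clauses are outside $A$, and Lemma 2 applies with $w=1$.

Otherwise, no clause outside $A$ has a variable in $S$, and the clauses in $A$ have nested variable sets outside $S$. A conjunction of nested monotone clauses is equivalent to the shortest one. So there are again at most $m+1$ non-trivial subfunctions. ∎

## C Proofs for Section 5

We start with the classical pathwidth argument for ternary trees.

**Lemma 12.** *For $h\ge1$, every order on the complete ternary tree of height $h$ has a prefix in which at least $h$ nodes have a neighbor outside the prefix.*

*Proof.* For $h=1$, take the first node. For $h>1$, induction gives a prefix for each of the three subtrees of the root, with $h-1$ such nodes and their neighbors inside that subtree. Number the subtrees so that these prefixes satisfy $P_1\subseteq P_2\subseteq P_3$. Then $P_2$ contains a node of the first subtree and misses a node of the third. The path between these nodes avoids the second subtree and supplies one more node of $P_2$ with a neighbor outside. ∎

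Say that $S\subseteq V$ *has $w$ exits* if there are distinct $v_1,\dots,v_w\in S$ and triples $E_1,\dots,E_w$ such that, for all $i$,

$$E_i\not\subseteq S\quad\text{and}\quad E_i\cap\{v_1,\dots,v_w\}=\{v_i\}.$$

**Lemma 13.** *Every vtree over $V$ has a node whose leaf set has $w$ exits.*

*Proof.* Suppose first that some node has a leaf set $S$ with $*\notin S$ and $|S|\ge2w$. Since $H$ is bipartite, $S$ contains $w$ pairwise non-adjacent nodes of $H$. Choose any triple through each of them. These give $w$ exits, as every triple contains $*$.

Otherwise, let $\{*\}=S_0\subset S_1\subset\dots\subset S_r=V$ be the leaf sets along the path from $*$ to the root. Each step adds fewer than $2w$ elements. Order $V(H)$ by first appearance in this chain, breaking ties arbitrarily. Lemma 12 gives a prefix $P$ in which $3w$ nodes have a neighbor outside $P$.

Let $S_j$ be the last set contained in $P\cup\{*\}$. It misses fewer than $2w$ elements of $P$. So it contains $w$ nodes $v_i$ that each have a neighbor $u_i\notin P$. The triples $\{*,v_i,u_i\}$ give $w$ exits. ∎

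**Proof of Theorem 8.** There are at most $3\Delta b\nu$ clauses, each of length $3b$. Since $3^{3w}\le\nu\le3^{3w+1}$, the size is $2^{O(w)}$.

*MIM-width.* For a node $v$ of $H$ with parent $p$, let $K_v$ be the set of clauses of the triple $\{*,p,v\}$. Build a decomposition from the leaves of $H$ upward. At $v$, merge the sets built for its children one at a time. Then add the clauses of $K_v$ one at a time, and then the variables of $B_v$ one at a time.

In every set so formed, no variable has a neighbor outside the set. The outside neighborhood of each clause in the set is one of

$$B_*\ \subseteq\ B_*\cup B'\ \subseteq\ B_*\cup B'\cup B_p,$$

where $B'$ is the part of $B_v$ not yet added. These are nested, so the cut has no induced matching of size 2.

At the root of $H$, do the same without $K_v$. Finally add the variables of $B_*$ one at a time. During this last stage, all clauses are inside and have the same outside neighborhood. The MIM-width is therefore 1.

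*Choosing a cut.* Let $T$ be a vtree over $\mathsf{var}(Q_w)$. For each $v\in V$, choose a node $t_v$ balanced for $B_v$. It is not the root. Subdivide the edge above $t_v$ and attach a new leaf $v$ there, using several subdivisions if the same edge is chosen several times.

The new leaves induce a vtree over $V$. By Lemma 13, one of its leaf sets $S$ has $w$ exits $(v_i,E_i)$. Choose $u_i\in E_i\setminus S$. The $u_i$ need not be distinct.

Since $|S|\ge2$, there is a node $t$ of $T$ such that $S$ is the set of new leaves below $t$, or below a subdivision node on the edge above $t$.

- If $v\in S$, then $X_{t_v}\subseteq X_t$.
- If $v\notin S$, then $t_v$ is not a proper descendant of $t$. So $X_t$ is contained in $X_{t_v}$ or disjoint from it.

By balance, for all $i$,

$$|B_{v_i}\cap X_t|\ge b/3\quad\text{and}\quad|B_{u_i}\setminus X_t|\ge b/3.$$

*Choosing an induced matching in $R$.* For $i\in[w]$ and $a\in[\nu]$, we greedily choose edges $x_{i,a}y_{i,a}$ of $R$ with $x_{i,a}\in B_{v_i}\cap X_t$ and $y_{i,a}\in B_{u_i}\setminus X_t$. After each choice, discard both endpoints and all their neighbors.

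Degrees in $R$ are less than $\Delta\nu$, so at most $w\nu\cdot2\Delta\nu=b/6$ variables are ever discarded. At least $b/6$ candidates remain on each side, and Lemma 1 provides the next edge. The chosen edges form an induced matching of $R$.

*Counting subfunctions.* Identify an assignment with its set of true variables. Every independent set of $R$ satisfies $Q_w$. For $\mathbf a=(a_1,\dots,a_w)\in[\nu]^w$, let

$$Z_{\mathbf a}=\{x_{1,a_1},\dots,x_{w,a_w}\}\subseteq X_t.$$

This set is independent, so it defines a non-trivial $X_t$-subfunction.

If $a\ne a_i$, then $Z_{\mathbf a}\cup\{y_{i,a}\}$ is independent and satisfies $Q_w$. If $a=a_i$, its intersection with the three blocks of $E_i$ is exactly the edge $x_{i,a}y_{i,a}$, so it falsifies a clause. The subfunction therefore determines $\mathbf a$, and $\mathsf{fw}(Q_w,T)\ge\nu^w\ge3^{3w^2}$.

The last claim follows by taking $w=\lfloor\varepsilon\log_2L\rfloor$ for a sufficiently small constant $\varepsilon>0$. ∎

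## D Proofs for Section 6

**Proof of Lemma 9.** Setting all $p_j,q_j$ to 0 and $z$ to 1 satisfies $G$. The clauses of types 1 and 2 exclude every bad term. Every model thus satisfies a good term over each list, and a clause of type 3 forces $z$.

Let $G'\subseteq G$ entail $z$. We claim that $G'$ contains every clause of type 1. Suppose, by symmetry, that it omits $\alpha_{i,j}\to x_{\pi_j(i)}$. Set $z$ and all of $\mathcal X$ to 0, and assign $\mathcal Y$ so that $\alpha_{i,j}\wedge\neg v_i$ holds. Then all other clauses of $G$ are satisfied:

- The exchanged clauses of types 1 and 2 hold because all $p_h$ are 0.
- The remaining clauses of type 1 hold because no other $\alpha_{i',j'}$ is true.
- The remaining clauses of type 2 hold because all $x_h$ are 0.
- The clauses of type 3 hold because no good term over $\mathcal Y$ is true.

This is a model of $G'\wedge\neg z$, a contradiction.

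Now let $\rho_j$ set $z$, $q_j$ and all $u_h,v_h$ to 1, and set all $p_h$ and the other $q_h$ to 0. It satisfies all clauses of types 2 and 3. With $y=e_i$, the only clause of type 1 left is $x_{\pi_j(i)}$. Hence $G'[\rho_j](x,e_i)=x_{\pi_j(i)}$. The other direction is symmetric. ∎

**Proof of Theorem 10.** Unsatisfiability follows from Lemma 9. There are $n=3(4N+2\Delta+1)$ variables. Each list has $O(N)$ good terms, so there are $O(N^2)$ clauses.

*MIM-width.* The variables of a clause of type 1 or 2 are a prefix of one list and a single *data variable* from the other list. The variables of a clause of type 3 are $z$ and a prefix of each list. We decompose one copy of $G$ in four steps.

1. For each variable $v$ of $\mathcal X$ or $\mathcal Y$, merge the clauses with data variable $v$, if any, one at a time. Their neighborhoods are nested, so these sets have $\mathsf{mim}\le1$. Then add $v$, and call the result the *group* of $v$.

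2. Merge the groups of $\mathcal X$ one at a time. Let $A$ be any union of such groups. The outside neighborhoods of the clauses in $A$ are prefixes of $\mathcal Y$. The neighborhoods in $A$ of the clauses outside $A$ are intersections of $A$ with possibly empty prefixes of $\mathcal X$. Both families are nested, so $\mathsf{mim}(A)\le2$. Do the same for $\mathcal Y$.

3. Merge the two resulting sets. The crossing edges join clauses of type 3 to prefixes of $\mathcal X$ and of $\mathcal Y$. Each list contributes at most one edge to an induced matching.

4. Separately, merge the clauses of type 3 one at a time. They all contain $z$, so an induced matching with more than one edge avoids $z$. Again each list contributes at most one edge. Merge the result with the set from step 3, and then add $z$. In these last two cuts, all crossing edges are incident with $z$.

Finally, merge the three copies one at a time and add the last clause. All edges crossing these cuts are incident with that clause. The width is at most 2.

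*Lower bound.* Every member of a bottom-up refutation computes a subformula of $\Phi_N$. The first unsatisfiable member is the conjunction of two satisfiable members with a common vtree $T$. Let them compute the subformulas $\Psi_1$ and $\Psi_2$, and put $W=\max_i\mathsf{fw}(\Psi_i,T)$.

Fix a model $\sigma_i$ of $\Psi_i$ for $i=1,2$. If $\Psi_i$ contains $\neg z^1\vee\neg z^2\vee\neg z^3$, mark one copy whose variable $z$ is false under $\sigma_i$. At most two copies are marked, so some copy $G^a$ is unmarked.

Fixing all variables outside $G^a$ according to $\sigma_i$ turns $\Psi_i$ into $\Psi_i\cap G^a$. Both restrictions leave the same variables, hence the same induced vtree. By (1), the formula $G'=(\Psi_1\cup\Psi_2)\cap G^a$ has factor width at most $W^2$.

The formula $G'$ entails $z^a$. Otherwise, a model of $G'\wedge\neg z^a$ together with models of the other two copies would satisfy $\Psi_1\cup\Psi_2$. Lemmas 9 and 5 now give

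$$W^2\ge2^{N/(6\Delta)}-1.$$

One of the two operands therefore has width and size $2^{\Omega(n)}$. ∎
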